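\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Repairing a lattice in sampled Gabor phase retrieval: Counterexamples stay dense until the extra samples reach density one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alaifari, Bartolucci and Wellershoff proved that the signals which are not determined by their Gabor magnitudes on a lattice, or on equidistant parallel lines, are dense in $L^2(\bbR)$. We determine how many extra samples this phenomenon survives. After any separated set of upper Beurling density less than one is added, the counterexamples together with zero still contain a dense linear subspace. The threshold is exact for equidistant parallel lines and for every lattice of density greater than four. For these, adding a small random perturbation of any separated set of lower density greater than one almost surely removes all counterexamples, and so does adding a suitable set of upper density equal to one.
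\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, Gabor transform, Beurling density, Fock space
\end{IEEEkeywords}

\section{Introduction}

Many detectors record the intensity of a wave and lose its phase. Recovering the wave from such data is called phase retrieval, and it is needed in crystallography, ptychography and audio processing \cite{phasebook}. In a standard model, one observes the magnitude of the \emph{Gabor transform}
\[
 \calG f(x,\omega):=2^{1/4}\int_\bbR f(t)\,\rme^{-\pi(t-x)^2}\rme^{-2\pi\rmi t\omega}\,\mathrm dt
\]
of a signal $f\in L^2(\bbR)$. The magnitudes are usually recorded on a lattice, although no lattice determines all signals. This paper asks how many further samples are needed to repair the defect.

\subsection{Prior arts: Counterexamples and uniqueness sets}

We write $f\sim g$ if $f=\rme^{\rmi\theta}g$ for a real $\theta$. Magnitudes cannot separate such signals.

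\begin{definition}[Counterexamples, \cite{ABW}]
For $\Gamma\subset\bbR^2$, the set $\frC(\Gamma)$ consists of those $f\in L^2(\bbR)$ for which some $g\in L^2(\bbR)$ with $g\not\sim f$ satisfies $|\calG g|=|\calG f|$ on $\Gamma$. If $\frC(\Gamma)=\emptyset$, we call $\Gamma$ a \emph{uniqueness set}.
\end{definition}

Let $\Lambda$ be a lattice or a set of equidistant parallel lines. Alaifari and Wellershoff \cite{AW} found that $\frC(\Lambda)\neq\emptyset$, and Grohs and Liehr \cite{GL} extended this to general windows. The main theorem of Alaifari, Bartolucci and Wellershoff \cite{ABW} says that $\frC(\Lambda)$ is dense in $L^2(\bbR)$. Wellershoff constructed a single signal which is a counterexample for a sequence of line families \cite{W1}. He also proved that the complement of $\frC(\Lambda)$ is dense for lattices of density greater than one \cite{W2}.

Uniqueness sets have been obtained by leaving lattices behind. Square-root lattices, which have infinite density, are classified in \cite{CLS}. Grohs, Liehr and Rathmair \cite{GLR} used three perturbed copies of a dense lattice, whose union has finite density but is not separated. A separated uniqueness set was recently constructed by de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}. These results do not identify the density that has to be added to a given lattice.

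\subsection{Our contributions}

Let $\Lambda$ be as above, and let $S$ be a separated set of extra samples. We prove the following.
\begin{itemize}
\item If $D^+(S)<1$, then $\frC(\Lambda\cup S)\cup\{0\}$ contains a dense linear subspace of $L^2(\bbR)$. One subspace serves countably many $\Lambda$ at once (Theorem~\ref{thm:dense}). The case $S=\emptyset$ already implies the main theorem of \cite{ABW}.
\item Suppose that $\Lambda$ is a set of equidistant parallel lines or a lattice of density greater than four. If $D^-(S)>1$, then an arbitrarily small random perturbation of $S$ almost surely turns $\Lambda\cup S$ into a uniqueness set (Theorem~\ref{thm:unique}). The points of $\Lambda$ are not moved.
\item For the same $\Lambda$, some $S$ with $D^+(S)=1$ makes $\Lambda\cup S$ a uniqueness set (Theorem~\ref{thm:critical}).
\end{itemize}
Thus \emph{the least upper density that repairs a lattice of density greater than four is exactly one, however fine the lattice is, and below this value the counterexamples remain dense}. For lattices of density at most four we prove only the first statement.

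The first proof combines the multipliers of \cite{ABW} with interpolation. Most of the work goes into the second. It uses scaling limits of subharmonic functions in the manner of Azarin \cite{Azarin}, a quantitative Sard argument in the manner of Yomdin \cite{Yomdin}, and the superframe theorem of Gr\"ochenig and Lyubarskii \cite{GLy}. Random samples were used for this problem in \cite{GLR,DGLT}. Counting bounds from real algebraic geometry and sampling on widely spaced annuli appear in \cite{DGLT}.

\subsection*{Notation}

The open disc of radius $r$ about $z$ is $B_r(z)$, and $B_r:=B_r(0)$. A set is \emph{$d$-separated} if distinct points have distance at least $d$, and \emph{separated} if this holds for some $d>0$. Its Beurling densities are
\[
 D^-(S):=\liminf_{r\to\infty}\inf_z\frac{\#(S\cap B_r(z))}{\pi r^2},\qquad
 D^+(S):=\limsup_{r\to\infty}\sup_z\frac{\#(S\cap B_r(z))}{\pi r^2}.
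\]
For a lattice $\Lambda$ they have a common value $D(\Lambda)$. The positive constants $c$ and $C$ may change from line to line.

\section{The Bargmann transform and two sampling theorems}

For $\alpha>0$ and a function $U$ on $\bbC$, put
\[
 [U]_\alpha(z):=|U(z)|\,\rme^{-\pi\alpha|z|^2/2},\qquad \|U\|_\alpha^2:=\int_\bbC [U]_\alpha^2 .
\]
The \emph{Fock space} $\calF^2_\alpha$ consists of the entire functions with finite norm. Its elements satisfy $[U]_\alpha\le\sqrt\alpha\,\|U\|_\alpha$, and the polynomials are dense in it. The \emph{Bargmann transform} is a unitary map $\calB:L^2(\bbR)\to\calF^2_1$ with
\[
 |\calG f(x,\omega)|=[\calB f]_1(x-\rmi\omega);
\]
see \cite{G}. We identify $(x,\omega)$ with $x-\rmi\omega$ and work in $\calF^2_1$ from now on. We need two published results.

\begin{theorem}[Seip and Wallst\'en \cite{SW}]\label{thm:SW}
Let $S$ be separated with $D^+(S)<\alpha$. If $\sum_{s\in S}|c_s|^2\rme^{-\pi\alpha|s|^2}$ is finite, then there is $U\in\calF^2_\alpha$ with $U(s)=c_s$ on $S$ and with $\|U\|_\alpha^2$ at most $C(S,\alpha)$ times this sum.
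\end{theorem}

\begin{theorem}[Gr\"ochenig and Lyubarskii \cite{GLy}, in the form of \cite{Abreu}]\label{thm:GLy}
Let $\Lambda$ be a lattice with $D(\Lambda)>2\alpha$. If $U=U_0+\bar zU_1$ with entire $U_0,U_1$ and $\|U\|_\alpha<\infty$, then
$\|U\|_\alpha^2\le C(\Lambda,\alpha)\sum_{\lambda\in\Lambda}[U]_\alpha(\lambda)^2$.
\end{theorem}

We will apply the second theorem in a local form.

\begin{lemma}\label{lem:local}
Let $\Lambda$ be a lattice with $D(\Lambda)>2\beta_0$. There are $c,C$ such that, for $0<\beta\le\beta_0$, all polynomials $U_0,U_1$ and $U=U_0+\bar zU_1$,
\[
 [U]_\beta(z)+[U_1]_\beta(z)\le C\sup_{\lambda\in\Lambda}\,[U]_\beta(\lambda)\,\rme^{-c|\lambda-z|^2},\qquad z\in\bbC .
\]
\end{lemma}

\begin{proof}
Fix $\alpha\in(\beta_0,D(\Lambda)/2)$. Theorem~\ref{thm:GLy}, applied to $\zeta\mapsto U(\zeta)\rme^{\pi(\alpha-\beta)\bar z\zeta}$, gives
\[
 \int_\bbC[U]_\beta(\zeta)^2\rme^{-\pi(\alpha-\beta)|\zeta-z|^2}\,\mathrm d\zeta\le C\sum_{\lambda\in\Lambda}[U]_\beta(\lambda)^2\rme^{-\pi(\alpha-\beta)|\lambda-z|^2}.
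\]
On $B_1(z)$, the integrand is comparable to the squared modulus of $U(\zeta)\rme^{-\pi\beta\bar z\zeta+\pi\beta|z|^2/2}$. This function is biharmonic. Its value and its $\bar\partial$-derivative at $z$ are therefore bounded by a constant times its $L^2$ norm on $B_1(z)$.
\end{proof}

\section{The set of counterexamples stays dense}\label{sec:dense}

Every lattice lies in a set of equidistant parallel lines. On such lines, some exponential $X(z)=\rme^{\mu z+\nu}$ with $\mu\neq0$ is real. The construction in \cite{ABW} multiplies a polynomial by $1\pm\rmi\delta X$. Our strategy is to make the multipliers equal to one at the extra samples near the origin, and to put common zeros at all other extra samples. An infinite product of multipliers then gives a linear structure.

\begin{theorem}\label{thm:dense}
Let each of $\Lambda_1,\Lambda_2,\dots$ be a lattice or a set of equidistant parallel lines, and let $S$ be separated with $D^+(S)<1$. Then there is a dense linear subspace $V\subset L^2(\bbR)$ with
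\[
 V\setminus\{0\}\subset\bigcap_{j\ge1}\frC(\Lambda_j\cup S).
\]
\end{theorem}

\begin{proof}
Fix $\alpha\in(D^+(S),1)$ and $0<\epsilon<\pi(1-\alpha)/2$. Let $(j_k)_{k\ge1}$ run through every positive integer infinitely often, and let $X_k$ be a non-constant exponential which is real on $\Lambda_{j_k}$. Choose a non-constant polynomial $p_k$ with real coefficients that vanishes on the finite set $X_k(S\cap B_k)$. Since $p_k\circ X_k$ has exponential type, we can scale $p_k$ so that
\[
 |p_k(X_k(z))|\le2^{-k}\exp(2^{-k}\epsilon|z|^2),\qquad z\in\bbC.
\]
Put $H_k^\pm:=1\pm\rmi\,p_k\circ X_k$ and $\Pi_n:=\prod_{k\ge n}H_k^+$. The products converge locally uniformly, and $\Pi_n\to1$ pointwise. We have $|\Pi_n(z)|\le\rme^{1+\epsilon|z|^2}$, and this bound persists if one factor $H_k^+$ is replaced by $H_k^-$.

Let $\mathcal Q_n$ be the space of entire functions $Q$ that vanish on $S\setminus B_n$ and satisfy $[Q]_\alpha(z)\le C\rme^{C|z|}$ for some $C$. The spaces $\Pi_n\mathcal Q_n$ lie in $\calF_1^2$. They increase with $n$ because $H_n^+\mathcal Q_n\subset\mathcal Q_{n+1}$. We define $\calB V$ to be their union.

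Theorem~\ref{thm:SW} provides functions $I_n$ that equal one on $S\setminus B_n$ and satisfy $\|I_n\|_\alpha\to0$. For a polynomial $P$, the functions $\Pi_n(1-I_n)P$ lie in $\calB V$ and tend to $P$ in $\calF^2_1$, by dominated convergence. Hence $V$ is dense.

Finally, let $F=\Pi_nQ\neq0$ with $Q\in\mathcal Q_n$, and let $j\ge1$. Choose $k\ge n$ with $j_k=j$ and define $G\in\calF_1^2$ by replacing the factor $H_k^+$ of $F$ by $H_k^-$. The two factors are complex conjugates on $\Lambda_j$, and both equal one on $S\cap B_k$. On $S\setminus B_k$, both $F$ and $G$ vanish. Thus $|F|=|G|$ on $\Lambda_j\cup S$. As $H_k^-/H_k^+$ is not constant, $F\not\sim G$.
\end{proof}

\section{Denser extra samples remove all counterexamples}\label{sec:unique}

The preceding proof spends one common zero on each distant extra sample. We now show that, on a lattice of density greater than four, no construction is more economical.

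\begin{theorem}\label{thm:unique}
Let $\Lambda$ be a lattice with $D(\Lambda)>4$ or a set of equidistant parallel lines. Let $S$ be $d$-separated with $D^-(S)>1$, and let $0<\varepsilon\le d/3$. Let $(\xi_s)_{s\in S}$ be independent and uniformly distributed in $B_\varepsilon$, and put $S^\xi:=\{s+\xi_s: s\in S\}$. Then, almost surely, $\frC(\Lambda\cup S^\xi)=\emptyset$.
\end{theorem}

Equidistant parallel lines contain translates of arbitrarily dense lattices, and translates of uniqueness sets are uniqueness sets. So we assume that $\Lambda$ is a lattice. Fix $0<\varrho_0<\varrho_1<\varrho_2<1$ and $\gamma>0$ with
\begin{equation}\label{eq:constants}
 \pi\varrho_0^2D^-(S)>\pi+5\gamma,\qquad 2(2+\gamma)<D(\Lambda).
\end{equation}

The plan is as follows. A counterexample gives a meromorphic function $M$ that is real at the samples. We find large discs in which $M$ has at most about two zeros and poles in total per unit area, counted before cancellation. A zero and a pole that nearly cancel can account for one extra sample. The remaining $p$ zeros and poles have $2p$ real parameters, but we show that only about $p/2$ of these can vary while $M$ stays real on $\Lambda$. Either way, each random sample uses up two zeros or poles.

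\subsection{Finding good discs}

We work along a sequence $\ell\to\infty$ and suppress the index. A \emph{region} is the image of a fixed bounded domain under similarities of ratio $\ell$. Its \emph{subregions} are the images of fixed relatively compact subdomains. Let $u$ be subharmonic on a region, and let $\phi$ be a real polynomial of degree at most two with $\Delta\phi\to2\pi b$ for some $b \in \bbR$. We write
\[
 u\simeq\phi\quad\text{if}\quad\int|u-\phi|=o(\ell^4)\ \text{ on every subregion.}
\]

\begin{lemma}\label{lem:sub}
If $u\simeq\phi$, the following hold on every subregion.
\begin{enumerate}
\item[(i)] $u\le\phi+o(\ell^2)$ uniformly, and $\int|\nabla(u-\phi)|=o(\ell^3)$.
\item[(ii)] After rescaling, $\ell^{-2}\Delta u/2\pi$ tends weakly to $b$ times area measure. In particular, $b\ge0$.
\item[(iii)] Let $u=\log|H|$ with $H$ holomorphic, and let $d'>0$. There is $t_0=o(\ell^2)$ such that
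\[
 \sum_{y\in Y}(\phi(y)-u(y))_+\le C\ell^2t
\]
whenever $t\ge t_0$ and $Y$ is a $d'$-separated set at distance at least $\rme^{-t}$ from the zeros of $H$.
\end{enumerate}
Conversely, $u\simeq\phi$ if every subregion satisfies $u\le\phi+o(\ell^2)$ and contains a point where $u\ge\phi-o(\ell^2)$.
\end{lemma}

\begin{proof}
We use the following facts \cite[Theorems 3.2.12 and 3.2.13]{H}. Subharmonic functions that are locally uniformly bounded above either tend to $-\infty$ locally uniformly or have a subsequence with a subharmonic limit in $L^1_{\rm loc}$. If $v_j\to v$ is such a subsequence, then the gradients converge in $L^1_{\rm loc}$, and $\limsup\sup_K(v_j-g)\le\sup_K(v-g)$ for compact $K$ and continuous $g$ (Hartogs' lemma). Subtract the harmonic part of $\phi$, rescale and divide by $\ell^2$. Then (i) and (ii) follow. So does the converse, since subharmonic limits are upper semicontinuous.

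For (iii), fix a small $\rho>0$. The mean of $u$ over $\partial B_{\rho\ell}(y)$ is at least its mean over the disc, which is at least $\phi(y)-o(\ell^2)$. By Jensen's formula,
\[
 \phi(y)-u(y)\le o(\ell^2)+\sum_{H(a)=0}\log^+\frac{\rho\ell}{|y-a|}.
\]
Only $O(\ell^2)$ zeros $a$ are involved. Each contributes at most $t+C\log\ell+C\rho^2\ell^2$ to the sum over $Y$. Now let $\rho\to0$ slowly.
\end{proof}

Two functions with the same samples can be exponentially close on large sets. The next lemma removes this degeneracy by a change of basis.

\begin{lemma}\label{lem:disc}
Let $F,G\in\calF^2_1$ be linearly independent with $|F|=|G|$ on $\Lambda$. Along a sequence of integers $\ell\to\infty$, there are $z_\ell\in\Lambda$ with $|z_\ell|\le\ell^2$ and linear combinations $A,B$ of $F,G$ such that $\Im(A\bar B)=|F|^2-|G|^2$ and, on $B_{2\ell}(z_\ell)$,
\[
 \log|A|\simeq\psi-\phi,\qquad\log|B|\simeq\phi,\qquad\log|A'B-AB'|\simeq\psi .
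\]
Here $\phi$ and $\psi$ are $O(\ell^4)$ on this disc, and $\Delta\psi=2\pi b$ for a fixed $b\in[0,2]$.
\end{lemma}

\begin{proof}
Put $A_0:=\rmi(F-G)$, $B:=F+G$, $W:=A_0'B-A_0B'$ and $u:=\frac12\log(|A_0|^2+|B|^2)$. Then $\Im(A_0\bar B)=|F|^2-|G|^2$ and $W\not\equiv0$. Cauchy's estimate gives $|W(z)|\le C(1+|z|)\rme^{\pi|z|^2}$.

\emph{Step 1: Quadratic approximation.} The functions $r^{-2}u(r\zeta)$ and $r^{-2}\log|W(r\zeta)|$ are locally uniformly bounded above. They tend to zero at $\zeta=z/r$ if $W(z)\ne0$. Along a sequence $r\to\infty$, they therefore converge in $L^1_{\rm loc}$ to subharmonic functions $v$ and $w$, with $w(\zeta)\le\pi|\zeta|^2$ and, by Hartogs' lemma, $w(0)=0$. Jensen's formula for $\mu:=\Delta w/2\pi$ gives $\int_0^1\mu(B_\rho)\,\mathrm d\rho/\rho\le\pi$. So the Radon--Nikodym density of $\mu$ is at most two on a subset of $B_1$ of positive measure. Choose $\zeta_0$ in this subset to be a Lebesgue point of both $\Delta v$ and $\Delta w$, and let $b\le2$ be the density of $\mu$ there.

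Let $\nu$ be $\mu$ minus $b$ times area measure, restricted to $B_1(\zeta_0)$. Then $|\nu|(B_\delta(\zeta_0))=o(\delta^2)$. Near $\zeta_0$, the function $w-\pi b|\zeta|^2/2$ is the logarithmic potential of $\nu$ plus a harmonic function. Up to a constant, the part of $\nu$ in $B_{2\delta}(\zeta_0)$ contributes $o(\delta^2)$ in the mean over $B_\delta(\zeta_0)$. The rest is harmonic there, with third derivatives $o(1/\delta)$. Hence, in the mean over $B_\delta(\zeta_0)$, the function $w$ is within $o(\delta^2)$ of a quadratic polynomial with Laplacian $2\pi b$. The same argument applies to $v$.

Let $\delta\to0$ slowly as $r\to\infty$, and put $\ell:=\lfloor r\delta/60\rfloor$; we may assume $\ell\ge r^{2/3}$. We obtain $u\simeq\phi$ and $\log|W|\simeq\psi$ on $B_{60\ell}(r\zeta_0)$, with $\Delta\psi=2\pi b$. The integrals of $|u|$ and $|\log|W||$ over $B_{2r}$ are $O(r^4)=O(\ell^6)$, so $\phi,\psi=O(\ell^4)$ on this disc.

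\emph{Step 2: Subtracting a constant from $A_0/B$.} Let $\chi:=\psi-2\phi$, and let $z_*$ maximise $|\nabla\chi|$ on the closure of $B_{30\ell}(r\zeta_0)$. Since $\nabla\chi$ is affine, $|\nabla\chi-\nabla\chi(z_*)|\le|\nabla\chi(z_*)|/2$ on $B_{15\ell}(z_*)$. So there is a square centred at $z_*$, which we write as $[0,20\ell]^2$ in coordinates along its sides, on which $\chi$ is non-decreasing in both coordinates.

By Lemma~\ref{lem:sub}(i) and Fubini's theorem, there is a grid of mesh $o(\ell)$, made of segments crossing the square parallel to its sides, on which $u=\phi+o(\ell^2)$. On this grid, the spherical derivative $|W|\rme^{-2u}$ of $A_0/B$ is at most $\rme^{\chi+o(\ell^2)}$. Let $\kappa$ be the value of $A_0/B$ at the lower left vertex of the grid. We may assume $|\kappa|\le1$, since replacing $(A_0,B)$ by $(-B,A_0)$ preserves $u$, $W$ and $\Im(A_0\bar B)$.

Integrate along grid paths on which both coordinates are non-decreasing. At their endpoints, the chordal distance from $A_0/B$ to $\kappa$ is at most $\rme^{\chi+o(\ell^2)}$. Thus $A_1:=A_0-\kappa B$ satisfies
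\begin{equation}\label{eq:upper}
 \log|A_1|\le\psi-\phi+o(\ell^2),\qquad\log|B|\le\phi+o(\ell^2)
\end{equation}
at these points. On each cell of the grid, $\phi$ and $\psi$ are within $o(\ell^2)$ of harmonic functions. The maximum principle extends \eqref{eq:upper} to $[\ell,19\ell]^2$.

By Cauchy's estimate on discs of radius $\ell^{-3}$, the derivatives $A_1'$ and $B'$ obey the same bounds. Every subregion contains a point where $W=A_1'B-A_1B'$ has modulus at least $\rme^{\psi-o(\ell^2)}$. There, $|B|+|B'|\ge\rme^{\phi-o(\ell^2)}$ and $|A_1|+|A_1'|\ge\rme^{\psi-\phi-o(\ell^2)}$. Cauchy's estimate and the converse in Lemma~\ref{lem:sub} give $\log|A_1|\simeq\psi-\phi$ and $\log|B|\simeq\phi$ on $(\ell,19\ell)^2$.

\emph{Step 3: Making the constant real.} By Lemma~\ref{lem:sub}(ii), the zeros of $A_1$ and of $B$ have non-negative limiting densities with sum $b<D(\Lambda)$. Hence at least $c\ell^2$ lattice points in $[2\ell,4\ell]^2$ keep a fixed distance from the zeros of $B$. By Lemma~\ref{lem:sub}(iii), one of them satisfies $\log|B(\lambda)|\ge\phi(\lambda)-o(\ell^2)$. Since $A_0(\lambda)/B(\lambda)$ is real,
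\[
 |\Im\kappa|\le|A_1(\lambda)/B(\lambda)|\le\rme^{\chi(\lambda)+o(\ell^2)}.
\]
We have $\chi\ge\chi(\lambda)$ on $[5\ell,19\ell]^2$. So $A:=A_0-(\Re\kappa)B$ satisfies the first bound in \eqref{eq:upper} there, and the end of Step~2 gives $\log|A|\simeq\psi-\phi$. Moreover, $\Im(A\bar B)=\Im(A_0\bar B)$ and $A'B-AB'=W$. Take for $z_\ell$ a lattice point nearest to the centre of this last square.
\end{proof}

\subsection{Moving the samples}

Suppose that a system of equations can be solved approximately for many values of a parameter. The next lemma, a variant of the argument in \cite{Yomdin}, finds one approximate solution that can follow most motions of the parameter at moderate speed.

\begin{lemma}\label{lem:sard}
Let $\Psi=(\Psi_1,\dots,\Psi_k)$ consist of real rational functions of $(x,y)\in\bbR^{n_1}\times\bbR^{n_2}$, among them the coordinates of $y$. Suppose that they have a common denominator $q$, and that $q$ and the numerators have degree at most $N$. Let $Y\subset\bbR^{n_2}$ have measure $|Y|>0$. Suppose that for each $y\in Y$ there is $x$ with $q(x,y)\neq0$ and $\max_i|\Psi_i(x,y)|\le1$.

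Then there are a point $(x,y)$, with $y\in Y$, $q\neq0$ and $|\Psi|<3k$, and a linear map $L:\bbR^{n_2}\to\bbR^{n_1}$ with the following property. The singular values of $\dot y\mapsto D\Psi(x,y)(L\dot y,\dot y)$ are at least one, and their product is at most $(Ck^2N)^{n_1+n_2}/|Y|$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $g:=|\Psi|^2+\delta(|x|^2+q^{-2})$ on $\{q\ne0\}$. For small $\delta>0$, we have $\inf_xg<k+1$ on a subset $Y'\subset Y$ with $|Y'|\ge|Y|/2$. By Sard's theorem, $\nabla_xg$ has a regular value $v$ with $|v|\le\sqrt\delta$. Then $|v\cdot x|\le(g+1)/2$. So for $y\in Y'$, the function $x\mapsto g-v\cdot x$ attains its minimum, at a point where $g\le3k+5$. The $n_2$-dimensional manifold
\[
 \mathcal M:=\{q\ne0,\ \nabla_xg=v,\ |\Psi|<3k\}
\]
therefore projects onto a set containing $Y'$.

Let $\Psi_I$ consist of $n_2$ of the components. After clearing denominators, B\'ezout's bound for non-degenerate solutions shows that a regular value of $\Psi_I|_{\mathcal M}$ has at most $(3N+1)^{n_1+n_2}$ preimages. By the area formula,
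\begin{equation}\label{eq:area}
 \sum_I\int_{\mathcal M}|\det D(\Psi_I|_{\mathcal M})|\le k^{n_2}(6k)^{n_2}(3N+1)^{n_1+n_2}.
\end{equation}
Almost every $y\in Y'$ is a regular value of the projection. Near each point above it, $\mathcal M$ is the graph of a function of $y$; let $L$ be its derivative. The singular values in question are at least one because $\Psi$ contains $y$. By the Cauchy--Binet formula, their product is at most the sum of the absolute values of the maximal minors. Using $y$ as the variable of integration in \eqref{eq:area}, we find a point where this sum is at most the right-hand side of \eqref{eq:area} divided by $|Y'|$.
\end{proof}

We now describe the finite problems that a counterexample will solve. Translate a point of $\Lambda$ to the origin. This preserves $\Lambda$, and all estimates below are uniform in the chosen point. Let $\eta>0$ be a small constant, depending only on $\Lambda$, $S$, $\varepsilon$ and the constants fixed with \eqref{eq:constants}. Consider integers $\ell,t,T$ with
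\begin{equation}\label{eq:scales}
 \ell^{3/2}\le t\le T/100,\qquad T^2\le\eta\,t\ell^2 .
\end{equation}
In particular, $T\le\eta\ell^2$.

\begin{definition}[Patterns]
A \emph{pattern} consists of
\begin{itemize}
\item integers $0\le p<m\le(2+\gamma)\pi\ell^2$ and signs $\sigma_1,\dots,\sigma_p\in\{\pm1\}$;
\item sets $\Lambda'\subset\Lambda\cap B_{\varrho_2\ell}$ and $S'\subset S\cap B_{\varrho_0\ell}$ with $\#S'\ge p/2+4\gamma\ell^2$;
\item a non-zero rational function $M_0$ of degree at most $\ell^9$;
\item a non-zero polynomial $P_0$ of degree less than $m-p$ that vanishes at all but at most $\gamma\ell^2$ points of $(\Lambda\cap B_{\varrho_2\ell})\setminus\Lambda'$.
\end{itemize}
Put $\beta:=m/(\pi\ell^2)$. The pattern is \emph{realised} by $(\xi_s)_{s\in S'}$ if there are $a_1,\dots,a_p\in B_\ell$ and points $z_s$ with $|z_s-s-\xi_s|\le\rme^{-t}$, for $s\in S'$, such that
\[
 M:=M_0\prod_{j=1}^p(z-a_j)^{\sigma_j},\qquad P:=P_0\prod_{j=1}^p(z-a_j)
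\]
satisfy the following conditions.
\begin{enumerate}
\item[(R1)] $\|P\|_\beta\le\rme^{2t}$.
\item[(R2)] On $\Lambda'$ and at the points $z_s$, all factors of $M$ are finite and non-zero, and $|\tan\arg M|\le\rme^{-T}$.
\item[(R3)] $|PM'/M|(z_s)\ge\rme^{-T/10+\pi\beta|s|^2/2}$ for $s\in S'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pattern}
If $\eta$ is small and $\ell$ is large, each pattern is realised with probability at most $\rme^{-\gamma t\ell^2/4}$.
\end{lemma}

\begin{proof}
Suppose that the probability is larger. We write $[\,\cdot\,]$ for $[\,\cdot\,]_\beta$.

\emph{Step 1: Linearisation.} Apply Lemma~\ref{lem:sard} with $x=((a_j),(z_s))$ and $y_s=\xi_s/\varepsilon$. Let $Y$ be the semialgebraic set of those $y$ in the product of unit discs that realise the pattern. As components of $\Psi$, take the real and imaginary parts of
\[
 y_s,\qquad a_j/\ell,\qquad\rme^t(z_s-s-\varepsilon y_s),
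\]
together with
\[
 \rme^{-4t}\|P\|_\beta^2,\qquad\rme^T\tan\arg M(\lambda),\qquad\rme^T\tan\arg M(z_s),\qquad\frac{\rme^{-T/5+\pi\beta|s|^2}}{|PM'/M|^2(z_s)},
\]
where $\lambda\in\Lambda'$ and $s\in S'$. Each tangent is rational: it equals $\Im(N_+\bar N_-)/\Re(N_+\bar N_-)$, where $M=N_+/N_-$ is written without cancelling any of the factors $z-a_j$. Let $q$ be the product of all denominators. Then $k,n_1,n_2\le C\ell^2$ and $N\le\ell^C$.

The lemma gives a point at which the bounds in the definition hold up to factors $\ell^C$, and at which the product of the singular values is at most $\rme^{\gamma t\ell^2/2}$. At most $\gamma\ell^2$ of them exceed $\rme^{t/2}$. Write $L\dot y=((\dot a_j),(\dot z_s))$ and define
\[
 \Xi:=-\sum_{j=1}^p\frac{\sigma_j\dot a_j}{z-a_j},\qquad U:=P\,\Xi .
\]
Both depend real-linearly on $\dot y$. The function $U$ is $P_0$ times a polynomial of degree less than $p$. The derivative of $\arg M(\lambda)$ in the direction $(L\dot y,\dot y)$ is $\Im\Xi(\lambda)$, and $\tan'\ge1$. Hence, for $\dot y$ in a real subspace of codimension at most $\gamma\ell^2$,
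\begin{gather}
 |\dot a_j|\le\ell\rme^{t/2}|\dot y|,\qquad|\dot z_s-\varepsilon\dot y_s|\le\rme^{-t/2}|\dot y|,\label{eq:speed}\\
 |\Im\Xi(\lambda)|\le\rme^{t/2-T}|\dot y|\qquad(\lambda\in\Lambda'),\label{eq:real}\\
 \Bigl|\Im\Bigl(\Xi(z_s)+\frac{M'(z_s)}{M(z_s)}\dot z_s\Bigr)\Bigr|\le\rme^{t/2-T}|\dot y|\qquad(s\in S').\label{eq:follow}
\end{gather}
We have $[P]\le\ell^C\rme^{2t}$ on $\bbC$. By the maximum principle near $a_j$, a bound of the same form holds for $P/(z-a_j)$. Therefore
\begin{equation}\label{eq:global}
 [U]\le\rme^{3t}|\dot y|\quad\text{on }\bbC .
\end{equation}

\emph{Step 2: A large space of non-trivial variations.} Restrict further to those $\dot y$ for which all $\dot y_sM'(z_s)/M(z_s)$ are purely imaginary and $U$ vanishes on $(\Lambda\cap B_{\varrho_2\ell})\setminus\Lambda'$. These are at most $\#S'+2\gamma\ell^2$ real conditions. The remaining real space $E$ satisfies
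\begin{equation}\label{eq:dim}
 \dim E\ge\#S'-3\gamma\ell^2>(p+1)/2 .
\end{equation}
For $\dot y\in E$, choose $s$ with $|\dot y_s|\ge c|\dot y|/\ell$. Since $z_s=s+O(1)$, condition (R3), weakened by the factor $\ell^C$, gives $[PM'/M](z_s)\ge\rme^{-T/9}$. Multiply \eqref{eq:follow} by $[P](z_s)$ and use \eqref{eq:speed}. This yields
\begin{equation}\label{eq:lower}
 \max_{s\in S'}\,[U](z_s)\ge\rme^{-T/8}|\dot y|,\qquad\dot y\in E .
\end{equation}

\emph{Step 3: The lattice does not allow so many variations.} The products of $P_0$ with polynomials of degree at most $p$ form a space of real dimension $2(p+1)$. By \eqref{eq:dim}, there are four vectors in $E$, the longest of norm one, whose functions $U_j=P\,\Xi_j$ satisfy
\[
 U_1+\rmi U_2+z(U_3+\rmi U_4)=0 .
\]
The same identity holds for the $\Xi_j$. Take its complex conjugate at $\lambda\in\Lambda'$, and use \eqref{eq:real} to replace $\overline{\Xi_j(\lambda)}$ by $\Xi_j(\lambda)$. We find that
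\[
 \mathbf U:=(U_1-\rmi U_2)+\bar z\,(U_3-\rmi U_4)
\]
satisfies $[\mathbf U]\le\rme^{3t-T}$ on $\Lambda'$. At the other lattice points of $B_{\varrho_2\ell}$, all $U_j$ vanish. Apply Lemma~\ref{lem:local} with $\beta_0=2+\gamma$, using \eqref{eq:global} outside $B_{\varrho_2\ell}$. If $\eta$ is small, then on $B_{\varrho_1\ell}$,
\[
 [U_1-\rmi U_2]+[U_3-\rmi U_4]\le\ell^C\bigl(\rme^{3t-T}+\rme^{3t-c\ell^2}\bigr)\le\rme^{4t-T}.
\]
The $\Xi_j$ are nearly real on $\Lambda'$ by \eqref{eq:real}. Taking real and imaginary parts of $\Xi_1-\rmi\Xi_2$ and $\Xi_3-\rmi\Xi_4$, we get $[U_j]\le3\rme^{4t-T}$ on $\Lambda\cap B_{\varrho_1\ell}$ for each $j$. A second application of Lemma~\ref{lem:local} gives $[U_j](z_s)\le\rme^{5t-T}$ for all $j$ and $s$. As $t\le T/100$, this contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Every counterexample realises a pattern}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
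By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:apart}
 \inf_{s\in S}\,(1+|s|)^2\operatorname{dist}(s+\xi_s,\Lambda)>0 .
\end{equation}
Assume this, and suppose that $F\not\sim G$ in $\calF^2_1$ have equal modulus on $\Lambda\cup S^\xi$. By Theorem~\ref{thm:GLy}, no non-zero element of $\calF^2_1$ vanishes on $\Lambda$, so $F$ and $G$ are linearly independent. Apply Lemma~\ref{lem:disc} and translate $z_\ell$ to the origin. We construct a realised pattern for all large $\ell$ in the sequence.

\emph{Step 1: Factorisation.} List the zeros of $A$ and the zeros of $B$ in $B_\ell$, with multiplicity, as $a_1,\dots,a_{m-1}$. Put $\sigma_j=1$ for the former and $\sigma_j=-1$ for the latter. Write
\[
 M_*:=\frac AB=\rme^h\prod_{j<m}(z-a_j)^{\sigma_j},\qquad P_*:=\rme^{m/2}\prod_{j<m}\frac{z-a_j}{\ell},
\]
with $h$ holomorphic in $B_\ell$ and $|\Im h(0)|\le\pi$. The mean of $|\Re h|$ over $B_\ell$ is $O(\ell^4)$. So $|h|\le\ell^5$ on the disc of radius $(1+\varrho_2)\ell/2$.

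By Lemma~\ref{lem:sub}(ii), the $a_j$ are asymptotically equidistributed in $B_\ell$ with density $b\le2$. Thus $\beta=m/(\pi\ell^2)\to b$. The uniform probability measure on the unit disc has a continuous logarithmic potential, equal to $(|\zeta|^2-1)/2$ in the disc. Hence $\log|P_*|\simeq\pi\beta|z|^2/2$ on $B_\ell$, and Hartogs' lemma gives $[P_*]_\beta\le\rme^{o(\ell^2)}$ on the closed disc. For $|z|=\rho\ell$ with $\rho\ge1$, the maximum principle for $P_*/z^m$ gives the same bound with the extra factor $(\rho\rme^{(1-\rho^2)/2})^m$.

The function $H:=P_*M_*'/M_*=P_*(A'B-AB')/(AB)$ is holomorphic in $B_\ell$. By Lemma~\ref{lem:disc}, it also satisfies $\log|H|\simeq\pi\beta|z|^2/2$.

\emph{Step 2: Choice of scales.} Choose an integer $t_0=o(\ell^2)$ such that $t_0\ge\ell^{3/2}$, $[P_*]_\beta\le\rme^{t_0}$, and Lemma~\ref{lem:sub}(iii) holds for $H$ on $B_{\varrho_1\ell}$ with $d'=d/4$. Let $J\to\infty$ be integers growing so slowly that $(2J)^{J+2}t_0=o(\ell^2)$. Consider the pairs $t=(2J)^it_0$, $T=Jt$, for $0\le i<J$. They satisfy \eqref{eq:scales}, and the intervals $(\rme^{-2T},\rme^{-t}]$ are disjoint. We can thus fix a pair for which only $o(\ell^2)$ of the $a_j$ have their distance to $\Lambda$, or their distance to $S^\xi$, in this interval. Call these zeros \emph{exceptional}.

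\emph{Step 3: Sorting the extra samples.} Let $S''$ consist of those $s\in S\cap B_{\varrho_0\ell}$ for which both $A$ and $B$ have a zero within $\rme^{-2T}$ of $s+\xi_s$. Consider the other $s\in S\cap B_{\varrho_0\ell}$. Apart from $o(\ell^2)$ of them, which are near exceptional zeros, one of $A,B$ has no zero in $B_{\rme^{-t}}(s+\xi_s)$. Then $M_*$ or $1/M_*$ is holomorphic in this disc and real at its centre. By the mean value property, it takes a real value on each smaller concentric circle. Since $A$, $B$ and $H$ have $O(\ell^2)$ zeros in $B_\ell$, we can choose such a point $z_s$ at distance at least $\rme^{-2t}$ from all these zeros.

Let $S'$ consist of those of these $s$ with $[H]_\beta(z_s)\ge\rme^{-T/20}$. By Lemma~\ref{lem:sub}(iii), this excludes only $O(\ell^2t/T)=o(\ell^2)$ further points. By \eqref{eq:constants},
\begin{equation}\label{eq:count}
 \#S'+\#S''\ge(\pi+5\gamma-o(1))\ell^2 .
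\end{equation}

\emph{Step 4: Rounding.} For each $s\in S''$, choose one zero of $A$ and one zero of $B$ within $\rme^{-2T}$ of $s+\xi_s$, and move both to that point. Move each $a_j$ within $\rme^{-2T}$ of a lattice point to that lattice point. By \eqref{eq:apart} and $|z_\ell|\le\ell^2$, these rules do not conflict. Renumber the zeros that were not moved as $a_1,\dots,a_p$. Then $p\le(2\pi+o(1))\ell^2-2\#S''$, and \eqref{eq:count} gives $\#S'\ge p/2+4\gamma\ell^2$.

Truncate the Taylor series of $h$ in the variable $z/\ell$ at degree $CT$, and round its coefficients to $\rme^{-3T}(\bbZ+\rmi\bbZ)$. Call the result $\tilde h$. Its coefficients are at most $\rme^{CT}$ in modulus, so it belongs to a fixed list of $\rme^{CT^2}$ polynomials. Here $C$ depends only on $\varrho_2$. The polynomial $\Theta:=\sum_{i\le\ell^6}\tilde h^i/i!$ satisfies $\Theta=\rme^h(1+O(\rme^{-2T}))$ on $B_{\varrho_2\ell}$.

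Let $M$ and $P$ be obtained from $M_*$ and $P_*$ by moving the zeros and replacing $\rme^h$ by $\Theta$. Let $M_0$ and $P_0$ be what remains after removing the factors belonging to $a_1,\dots,a_p$. Let $\Lambda'$ consist of the points of $\Lambda\cap B_{\varrho_2\ell}$ at distance greater than $\rme^{-t}$ from all the original $a_j$. Every other lattice point of this disc is a zero of $P_0$ or lies near an exceptional zero. So we have a pattern.

At points of $B_{\varrho_2\ell}$ at distance at least $\rme^{-2t}$ from the original $a_j$, we have $M/M_*=1+o(\rme^{-T})$. At such points of $B_{\varrho_1\ell}$, we also have $M'/M-M_*'/M_*=o(\rme^{-T})$. The relation $P/P_*=1+o(1)$ holds at all points of $\bbC$ with that distance from the $a_j$. Since $M_*$ is real on $\Lambda'$ and at the $z_s$, condition (R2) follows. Condition (R3) follows from the definition of $S'$. Finally, the bounds for $P_*$ in Step~1 pass to $P$ up to a constant factor, by the maximum principle in the excluded discs. They give $\|P\|_\beta\le C\ell\rme^{t_0}$, and hence (R1). The pattern is realised.

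\emph{Step 5: Counting.} For given $\ell,t,T$, our pattern is determined by $(\xi_s)_{s\in S''}$ and by discrete data: $z_\ell$, $m$, $p$, the signs, the sets $S'$, $S''$ and $\Lambda'$, the lattice points to which zeros were moved, and $\tilde h$. These data belong to a list of length $\exp(C\ell^2\log\ell+CT^2)$ that does not depend on $F$, $G$ or $\xi$.

For each entry of the list, condition on $(\xi_s)_{s\notin S'}$ and apply Lemma~\ref{lem:pattern}. This is allowed because $S'\cap S''=\emptyset$. For small $\eta$ and large $\ell$, the probability that some entry gives a realised pattern is, by \eqref{eq:scales}, at most
\[
 \exp\bigl(C\ell^2\log\ell+CT^2-\gamma t\ell^2/4\bigr)\le\rme^{-\gamma t\ell^2/8}.
\]
This is summable over all $\ell,t,T$ satisfying \eqref{eq:scales}. Almost surely, only finitely many $\ell$ admit such a pattern, and then no pair $F,G$ as above exists.
\end{proof}

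\begin{remark}[On the hypotheses]
The perturbation cannot be omitted, since $\Lambda\cup S$ may lie in a set of equidistant parallel lines. The full strength of $D(\Lambda)>4$ is used only when Lemma~\ref{lem:local} is applied to $\mathbf U$. We do not claim that four is the best constant in this hypothesis.
\end{remark}

\section{Upper density one is attained}\label{sec:critical}

It remains to show that the strict inequality in Theorem~\ref{thm:dense} is necessary.

\begin{theorem}\label{thm:critical}
Let $\Lambda$ be a lattice with $D(\Lambda)>4$ or a set of equidistant parallel lines. There is a separated set $S$, at positive distance from $\Lambda$, with $D^+(S)=1$ and $\frC(\Lambda\cup S)=\emptyset$.
\end{theorem}

\begin{proof}
For $k\ge1$, start from a square lattice of density $1+1/k$. Move its points by at most $1/20$ so that their distance from $\Lambda$ is bounded below independently of $k$. Apply Theorem~\ref{thm:unique}, with a small $\varepsilon$ independent of $k$, to each of the countably many cofinite subsets of this set. We obtain $\frac12$-separated sets $S_k$ of density $1+1/k$, at a uniform positive distance from $\Lambda$, such that $\Lambda\cup(S_k\setminus B_R)$ is a uniqueness set for every $R$.

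Let $\mathcal K_k$ consist of the pairs $(F,G)$ in the closed unit ball of $\calF_1^2$ with $|F|=|G|$ on $\Lambda$ and
\[
 \max_{|z|\le1}\bigl||F(z)|^2-|G(z)|^2\bigr|\ge1/k .
\]
This set is compact for locally uniform convergence. So for any $R_k$ there is a finite set $E_k\subset S_k\setminus B_{R_k}$ on which the moduli of every pair in $\mathcal K_k$ differ somewhere. Choose $R_k\ge4k$ inductively so that $E_1,\dots,E_{k-1}\subset B_{\sqrt{R_k}}$, and put $S:=\bigcup_kE_k$. This set is separated. After scaling, every pair $F\not\sim G$ with equal moduli on $\Lambda$ belongs to some $\mathcal K_k$. Hence $\Lambda\cup S$ is a uniqueness set.

Consider a disc of radius $r$, and let $k$ be the largest index for which it meets $E_k$. If it also meets an earlier set, then $R_k\le Cr$, and the earlier sets contain $O(r)$ points altogether. The set $E_k$ contributes at most $(1+1/k)\pi r^2+O(r)$ points. As any finite number of the $E_k$ contribute only $O(1)$ points, we get $D^+(S)\le1$. Theorem~\ref{thm:dense} excludes $D^+(S)<1$.
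\end{proof}

\end{document}
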